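# State Entropy Bounds the Cost of Differential Privacy in Discrete-time Nonlinear Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how accurately all $T$ outputs of a discrete-time system with private inputs can be published, in closed loop, under $\epsilon$-differential privacy. Let $\omega$ be the sensitivity of a single output. Let $H$ be the metric entropy of the reachable states at scale $\omega$, where two states are close if no common future input separates their outputs. We give a mechanism with error $O(\omega(1+H)\log^2T)$. It assumes no linearity, continuity or stability, but is not computationally efficient in general. Error of order $\omega$ is unavoidable for convex input sets, and the factor $H$ is unavoidable in the worst case. It follows that a statistic of sensitivity $\Delta$ computed by a deterministic streaming algorithm with $b\ge1$ bits of memory can be released continually with error $O(\Delta b\log^2T/\epsilon)$. For nonexpansive systems on $\mathbb R^n$ we obtain an explicit mechanism with Laplace noise. For systems on $\mathbb R^n$ with unrestricted additive inputs, the state can be published forever with bounded error if and only if the system is incrementally exponentially stable up to an additive constant.

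## I. INTRODUCTION

Differential privacy [1] limits how much the distribution of a published output may depend on private data. In its metric form [2], the log-likelihood of every event is $\epsilon$-Lipschitz in the data. Dynamical systems make this hard to achieve, because one private input can affect every later output.

Wang, Huang, Mitra and Dullerud [3] studied this problem for a linear feedback system with a private initial state. Their entropy-minimizing mechanism draws Laplace noise once and propagates it through the dynamics, so that a whole trajectory is protected at the cost of one state. When private inputs keep arriving, a single draw is no longer enough. Linear systems can still be handled by shaping the noise [4]. In particular, the binary tree mechanism [5], [6] publishes $T$ outputs of an integrator with error $O(\log^2T/\epsilon)$, and it extends to decaying sums [7].

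These constructions rely on superposition. For nonlinear systems, Le Ny [8] uses contraction at a rate $\theta<1$ to bound the total sensitivity, with noise that is polynomial in $1/(1-\theta)$. See [9] for another approach to private nonlinear estimation. Amplification by iteration [10] applies to nonexpansive maps but keeps the intermediate states hidden. The tree mechanism also applies to a nonlinear statistic whose increments have small total sensitivity [11]. In general, however, some statistics of sensitivity one need error polynomial in $T$ when released continually [12].

In this work, we show that such a loss can occur only when the state has large entropy. For an arbitrary system with single-output sensitivity $\omega$ and state entropy $H$, all outputs can be published with error
$$O\big(\omega(1+H)\log^2T\big).$$
If the system forgets its state in $\tau$ steps, then $\tau$ replaces $T$. We know of no earlier bound of this kind for general systems. It has three consequences.

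1. Every low-sensitivity statistic that has a small-memory deterministic streaming algorithm can be released continually with small error. The algorithm may be approximate, and may itself be highly sensitive.
2. For nonexpansive systems on $\mathbb R^n$, Laplace noise gives error $O(n\log^2T/\epsilon)$ per unit of input gain. Already for $x(t)=|x(t-1)|+u(t)$, input-independent output noise, the type used in [3], needs error $\Omega(T/\epsilon)$.
3. For every system on $\mathbb R^n$ with unrestricted additive inputs, the optimal error for the state equals $\omega$ up to a factor $n$ and logarithms. On an infinite horizon it is finite exactly when the system is contracting up to an additive constant.

The mechanism never decomposes the output into contributions of separate inputs. It restarts copies of the system from states that are already public, and it measures the resulting errors in a distance that no input can expand. The restart schedule is the dyadic one of [5], [6]. The distance is the quantitative form of Nerode equivalence used in approximate bisimulation [13]. Each release is an exponential mechanism [14]. The contribution is to combine these so that superposition is not needed.

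Section II fixes notation, and Section III treats one-shot queries. Section IV defines the system, its sensitivity and the distance between its states. Section V proves the main bound, its consequences and the lower bounds. Section VI lists what remains open.

## II. PRELIMINARIES

### A. Notations

We write $\log$ for the binary logarithm and $(s,t]$ for $\{s+1,\dots,t\}$. A pseudometric may take the value $+\infty$. The discrete metric gives distance one to distinct points. For measures, $P\le CQ$ means that this inequality holds on every event. Maps are assumed measurable wherever a probability requires it.

### B. Laplace Distribution

Fix a norm on $\mathbb R^n$ with unit ball $\mathbb B$. The distribution $\mathrm{Lap}(\lambda)$, also called $K$-norm noise [15], has density
$$\frac{\exp(-\|w\|/\lambda)}{n!\,\lambda^n\,\mathrm{vol}(\mathbb B)}.\tag{1}$$
It has mean zero, $\mathbb E\|w\|=n\lambda$ and $\mathbb E\|w\|^2=n(n+1)\lambda^2$.

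### C. Differential Privacy

**Definition 1:** A mechanism $\mathcal M$ on a metric space $(I,\rho)$ is *$\epsilon$-differentially private* if, for all $a,a'\in I$ and all events $O$,
$$\mathbb P[\mathcal M(a)\in O]\le e^{\epsilon\rho(a,a')}\,\mathbb P[\mathcal M(a')\in O].\tag{2}$$

For the Hamming metric on sequences, this is the usual event-level privacy.

### D. Entropy

**Definition 2:** Let $\alpha\ge0$, $\lambda>0$ and $H\ge0$. A pseudometric space $(X,d)$ has *$(\alpha,\lambda)$-entropy at most $H$* if there is a countable set $N\subseteq X$ such that every $x\in X$ is within distance $\alpha$ of a point of $N$ and satisfies
$$\sum_{c\in N}e^{-d(x,c)/\lambda}\le e^H.\tag{3}$$

If $X$ is covered by $K$ balls of radius $\alpha$, then $H=\ln K$ works for every $\lambda$. Thus the usual metric entropy is always admissible. The weights in (3) allow unbounded spaces as well.

## III. ENTROPY ANALYSIS FOR ONE-SHOT QUERIES

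We first release one point of a pseudometric space. The query may be discontinuous, so we smooth the score of the exponential mechanism by McShane's formula [16].

**Lemma 3:** Let $\omega>0$, $L\ge1$ and $\lambda=4L\omega$. Suppose that $(X,d)$ has $(\alpha,\lambda)$-entropy at most $H$, and that $\phi:I\to X$ satisfies
$$d(\phi(a),\phi(a'))\le\omega\big(1+\epsilon\rho(a,a')\big).\tag{4}$$
Then there is an $(\epsilon/L)$-differentially private mechanism $\mathcal M$ with values in $N$ such that, for all $a$,
$$\mathbb E\,e^{d(\phi(a),\mathcal M(a))/\lambda}\le e^{\mu/\lambda},\qquad \mu=\lambda H+2\omega+2\alpha.\tag{5}$$

**Proof:** Define
$$S(a,c)=\inf_{a'\in I}\big[d(\phi(a'),c)+\omega\epsilon\rho(a,a')\big].$$
Taking $a'=a$ for the upper bound and using (4) for the lower bound,
$$d(\phi(a),c)-\omega\le S(a,c)\le d(\phi(a),c).$$
Also, $S(a,c)\le S(a',c)+\omega\epsilon\rho(a,a')$.

Output $c\in N$ with probability proportional to $e^{-2S(a,c)/\lambda}$. The normalizing sum is finite by (3), and it is at least $e^{-2\alpha/\lambda}$. Replacing $a$ by $a'$ changes each weight, and hence also their sum, by a factor of at most $e^{\epsilon\rho(a,a')/(2L)}$. This proves privacy.

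Points at infinite distance have weight zero. The remaining points give
$$\mathbb E\,e^{d(\phi(a),\mathcal M(a))/\lambda}\le e^{2\alpha/\lambda}\sum_{c\in N}e^{(2\omega-d(\phi(a),c))/\lambda}\le e^{\mu/\lambda}.\qquad\blacksquare$$

The next two lemmas supply our lower bounds. The first is the standard two-point argument.

**Lemma 4:** Let $\mathcal M$ be $\epsilon$-differentially private with values in a metric space $(Y,d_Y)$. Suppose that $\mathbb E\,d_Y(\mathcal M(a),q(a))\le\eta$ for all $a$. Then $\rho(a,a')\le1/\epsilon$ implies $d_Y(q(a),q(a'))\le4\eta$.

**Proof:** By (2), $\mathbb E\,d_Y(\mathcal M(a),q(a'))\le e\eta$. Apply the triangle inequality and $1+e<4$. ∎

The second is a packing argument along a decision tree. Such trees were related to pure privacy by Feldman and Xiao [17].

**Lemma 5:** Let $Q$ and $P_\sigma$, $\sigma\in\{0,1\}^k$, be probability measures with $P_\sigma\le e^\kappa Q$. Suppose that each binary string $\nu$ of length less than $k$ has a $\{0,1\}$-valued test $\psi_\nu$, and that
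$$P_\sigma[\psi_{\sigma_1\cdots\sigma_{i-1}}\ne\sigma_i]\le1/8\quad\text{for all }\sigma\text{ and }i.$$
Then $\kappa\ge k/4$.

**Proof:** Let $F_\sigma$ count the indices $i$ with $\psi_{\sigma_1\cdots\sigma_{i-1}}\ne\sigma_i$. Each node of the tree has one child that agrees with its test and one that does not. Hence $\sum_\sigma4^{-F_\sigma}=(5/4)^k$ at every sample point. By Jensen's inequality,
$$\mathbb E_Q4^{-F_\sigma}\ge e^{-\kappa}\,\mathbb E_{P_\sigma}4^{-F_\sigma}\ge e^{-\kappa}4^{-k/8}.$$
Summing over $\sigma$ gives $e^\kappa\ge(\tfrac85\cdot4^{-1/8})^k\ge e^{k/4}$. ∎

Our tests will all have one form. If an estimate has expected error at most $\eta$, and the true value is one of two points at distance at least $16\eta$, then choosing the nearer point errs with probability at most $1/8$.

## IV. DIFFERENTIAL PRIVACY OF DISCRETE-TIME NONLINEAR FEEDBACK SYSTEMS

For integer times $1\le t\le T$, where $T$ may be infinite, consider the plant
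$$x(t)=f_t\big(x(t-1),u(t),v(t)\big),\qquad y(t)=h_t(x(t)).\tag{6}$$
The state space and the maps are arbitrary, and $x(0)$ is public. The output lies in a metric space $(Y,d_Y)$. The private input $u(t)$ lies in a metric space $(U_t,\rho)$. For two input sequences on the same time interval, we put
$$\rho(u,u')=\sum_t\rho(u(t),u'(t)).$$

A mechanism publishes an estimate $z(t)\in Y$. It may use the inputs and controls up to time $t$, and its own earlier random choices. A controller computes $v(t)$ from $z(1),\dots,z(t-1)$. Open-loop sequences count as controllers.

The setting of [3] corresponds to $f_t(x,u,v)=Ax+Bv+u$, with $u(1)$ acting as the private initial state and $U_t=\{0\}$ afterwards.

**Definition 6:** A mechanism for (6) is *$\epsilon$-differentially private* if, for every controller and every $t$, the map
$$(u(1),\dots,u(t))\mapsto(z(1),\dots,z(t))$$
satisfies Definition 1. Its *error* is the supremum of $\mathbb E\,d_Y(z(t),y(t))$ over controllers, inputs and times.

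**Problem 1:** Determine $\mathcal E^*$, the infimum of the error over all $\epsilon$-differentially private mechanisms.

**Definition 7:** The *sensitivity* of (6) at level $\epsilon$ is
$$\omega=\sup\frac{d_Y(y(t),y'(t))}{1+\epsilon\rho(u,u')}.\tag{7}$$
The supremum is over times $t$, control sequences $v$, and inputs $u,u'$ on $(0,t]$. Here $y$ and $y'$ are the outputs for $(u,v)$ and $(u',v)$.

The sensitivity concerns one output at a time. If each output is $\Delta$-Lipschitz in $u$, then $\omega\le\Delta/\epsilon$, however many outputs one input affects.

**Lemma 8:** Suppose that every $U_t$ is a convex subset of a normed space, or that every $U_t$ has the discrete metric and $\epsilon\le1$. Then $\mathcal E^*\ge\omega/8$.

**Proof:** Any $u,u'$ are joined by a chain of at most $1+2\epsilon\rho(u,u')$ steps, each of length at most $1/\epsilon$. In the convex case, subdivide the segment. In the discrete case, change $\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ entries at a time.

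Take a mechanism with error $\eta$ and run it with the open-loop control $v$. By Lemma 4, each step changes $y(t)$ by at most $4\eta$. Hence the ratio in (7) is at most $8\eta$. ∎

Let $R_t$ be the set of states reachable at time $t$ under some $u$ and $v$. Write $\Phi_{t,s}(x;u,v)$ for the state at time $t$ when the plant starts from $x$ at time $s$. It depends only on the inputs and controls in $(s,t]$.

**Definition 9:** The *observability distance* on $R_t$ is
$$d_t(x,x')=\sup_{t\le t'\le T}\ \sup_{u,v}\ d_Y\big(h_{t'}(\Phi_{t',t}(x;u,v)),\,h_{t'}(\Phi_{t',t}(x';u,v))\big).\tag{8}$$

**Lemma 10:** Each $d_t$ is a pseudometric with $d_Y(h_t(x),h_t(x'))\le d_t(x,x')$. For $s<t$ and $x,x'\in R_s$,
$$d_t\big(\Phi_{t,s}(x;u,v),\Phi_{t,s}(x';u,v)\big)\le d_s(x,x'),\tag{9}$$
$$d_t\big(\Phi_{t,s}(x;u,v),\Phi_{t,s}(x;u',v)\big)\le\omega\big(1+\epsilon\rho(u,u')\big),\tag{10}$$
where $u,u'$ are inputs on $(s,t]$.

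**Proof:** A supremum of pseudometrics is a pseudometric, and (8) includes $t'=t$. Every continuation on the left of (9) is part of a continuation on the right.

For (10), choose inputs and controls on $(0,s]$ that reach $x$. Follow them by $(u,v)$ or $(u',v)$, and then by any common continuation. The two resulting sequences have the same controls, and their private inputs are at distance $\rho(u,u')$. Now apply (7). ∎

By (9), every system is nonexpansive in its observability distance, even if it is unstable or chaotic. By (10), its inputs move the state no farther in this distance than the single-output sensitivity allows.

## V. ENTROPY ANALYSIS

### A. The Restart Mechanism

Fix an integer $L\ge1$ and let $\tau=2^{L-1}$. For $t\ge1$, let $\ell(t)$ be the largest power of two that divides $t$ and does not exceed $\tau$. Put $t^-=t-\ell(t)$.

The *restart mechanism* generates states $c(t)$, starting from $c(0)=x(0)$. At time $t$ it does the following.

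1. It computes $\xi(t)=\Phi_{t,t^-}(c(t^-);u,v)$.
2. It draws a randomized version $c(t)$ of $\xi(t)$ by a release rule.
3. It publishes $z(t)=h_t(c(t))$.

The true state is never used. Given the earlier releases, $\xi(t)$ depends on the private inputs only through the window $(t^-,t]$.

**Lemma 11:** Suppose that, for each $t$ and each value of $c(1),\dots,c(t-1)$, the draw of $c(t)$ is an $(\epsilon/L)$-differentially private mechanism of the inputs in $(t^-,t]$. Then the restart mechanism is $\epsilon$-differentially private, even if all $c(t)$ are published.

**Proof:** Fix a controller. The earlier releases determine the controls, so for a given history the controls are the same under $u$ and $u'$. By successive conditioning, the laws of $(c(1),\dots,c(t))$ under $u$ and $u'$ differ by a factor of at most
$$\exp\Big(\frac\epsilon L\sum_{j\le t}\ \sum_{s\in(j^-,j]}\rho(u(s),u'(s))\Big).$$
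A window of length $2^i$ ends at a multiple of $2^i$, so distinct windows of equal length are disjoint. There are $L$ lengths. Each $s$ therefore occurs at most $L$ times, and the factor is at most $e^{\epsilon\rho(u,u')}$. ∎

We can now prove the main result.

**Theorem 12:** Let the sensitivity of (6) be at most $\omega$, where $0<\omega<\infty$. Suppose that every $(R_t,d_t)$ has $(\alpha,4L\omega)$-entropy at most $H$. Assume one of the following.

(a) $T<2^L$. In this case put $\gamma=0$.

(b) There is $\gamma\ge0$ such that, whenever $s+\tau\le T$, for all $x,x'\in R_s$ and all $u,v$,
$$d_{s+\tau}\big(\Phi_{s+\tau,s}(x;u,v),\Phi_{s+\tau,s}(x';u,v)\big)\le\tfrac12d_s(x,x')+\gamma.\tag{11}$$

Then there is an $\epsilon$-differentially private mechanism with error at most
$$\bar\eta=(L+1)(4L\omega H+2\omega+2\alpha)+2\gamma.\tag{12}$$
Moreover, for every controller, input, time $t$ and $r\ge0$,
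$$\mathbb P\big[d_Y(z(t),y(t))>\bar\eta+4L\omega r\big]\le e^{-r}.\tag{13}$$

**Proof:** As the release rule at time $t$, use Lemma 3 on $(R_t,d_t)$ with the query
$$\phi(a)=\Phi_{t,t^-}(c(t^-);a,v),$$
where $a$ ranges over the inputs on $(t^-,t]$. Every release is a reachable state, so $c(t^-)\in R_{t^-}$ and (10) gives (4). Privacy follows from Lemma 11.

For accuracy, define
$$\delta(t)=d_t(c(t),x(t)),\qquad D(t)=d_t(c(t),\xi(t)).$$
The states $\xi(t)$ and $x(t)$ arise from $c(t^-)$ and $x(t^-)$ under the same inputs and controls. By (9),
$$\delta(t)\le D(t)+\delta(t^-),\qquad\delta(0)=0.\tag{14}$$

Follow the chain $t_0=t$, $t_{j+1}=t_j^-$ down to zero. In case (a), each step deletes a nonzero binary digit, so there are at most $L$ steps. In case (b), the chain reaches a multiple of $\tau$ in at most $L-1$ steps. At each positive multiple $s$ of $\tau$, (11) improves (14) to
$$\delta(s)\le D(s)+\tfrac12\delta(s-\tau)+\gamma.$$
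In both cases there are deterministic weights $a_j\in[0,1]$ such that
$$\delta(t)\le2\gamma+\sum_ja_jD(t_j),\qquad\sum_ja_j\le L+1.\tag{15}$$

Let $\lambda$ and $\mu$ be as in Lemma 3. The bound (5) holds conditionally on all earlier releases. By Jensen's inequality,
$$\mathbb E\big[e^{a_jD(t_j)/\lambda}\mid c(1),\dots,c(t_j-1)\big]\le e^{a_j\mu/\lambda}.$$
Applying this from the latest time to the earliest gives $\mathbb E\,e^{\delta(t)/\lambda}\le e^{\bar\eta/\lambda}$. Finally, $d_Y(z(t),y(t))\le\delta(t)$ by Lemma 10. Jensen's and Markov's inequalities give (12) and (13). ∎

**Remark 13:** Let $2\le T<\infty$, and take $L=\lfloor\log T\rfloor+1$ and $\alpha=\omega$. Under the hypotheses of Lemma 8, we obtain
$$\omega/8\le\mathcal E^*\le O\big(\omega(1+H)\log^2T\big).$$
By (13) and a union bound, the same order of error holds at all times simultaneously with probability at least $1-1/T$.

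For example, suppose that each $R_t\subseteq\mathbb R^n$ has diameter at most $D$, and that $d_t(x,x')\le K\|x-x'\|$. The usual volume bound for nets gives $H\le n\ln(1+2KD/\omega)$. Thus the size of the state space and the state-to-output gain enter only logarithmically.

**Corollary 14:** Let $2\le T<\infty$. Suppose that each statistic $q_t(u(1),\dots,u(t))\in Y$, $t\le T$, changes by at most $\Delta>0$ when one entry is replaced. Suppose also that a deterministic one-pass algorithm has at most $2^b$ memory states after each step, and that from its memory state and $t$ it always reports $q_t$ within distance $\beta$.

Then the statistics can be released continually with event-level $\epsilon$-differential privacy so that, with probability at least $1-1/T$, every error is
$$O\Big(\beta\log T+\frac{\Delta(b+1)\log^2T}{\epsilon}\Big).\tag{16}$$

**Proof:** Take the entire input history as the state, with output $q_t$ and no control. The sensitivity is at most $\Delta/\epsilon$.

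If two histories lead the algorithm to the same memory state, its reports agree on them under every common continuation. Their observability distance is therefore at most $2\beta$. One history for each attained memory state gives a net with $\alpha=2\beta$ and $H=b\ln2$. Apply (13) with $L=\lfloor\log T\rfloor+1$ and $r=2\ln T$, and take a union bound. ∎

The streaming algorithm only certifies that the entropy is small. The private mechanism need not inherit its running time or memory.

### B. Nonexpansive Systems

When the plant is already nonexpansive in a norm, the observability distance need not be computed.

**Theorem 15:** Let $y(t)=x(t)\in\mathbb R^n$. Suppose that, for some $\theta\le1$ and $\Delta>0$ and all arguments,
$$\|f_t(x,u,v)-f_t(x',u',v)\|\le\theta\|x-x'\|+\Delta\rho(u,u').\tag{17}$$
Choose $L$ such that $T<2^L$ or $\theta^\tau\le1/2$. Then the restart mechanism with
$$c(t)=\xi(t)+w(t),\qquad w(t)\sim\mathrm{Lap}(L\Delta/\epsilon)\ \text{independent},$$
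is $\epsilon$-differentially private and has error at most $nL(L+1)\Delta/\epsilon$. For the Euclidean norm, it satisfies
$$\mathbb E\|z(t)-x(t)\|^2\le n(n+1)L^2(L+1)\Delta^2/\epsilon^2.\tag{18}$$
It can be implemented by running $L$ copies of the plant.

**Proof:** By (17), $\xi(t)$ is $\Delta$-Lipschitz in the inputs of its window. By (1), each release is then $(\epsilon/L)$-differentially private, and Lemma 11 applies.

Put $\delta(t)=\|c(t)-x(t)\|$. Then
$$\delta(t)\le\theta^{\ell(t)}\delta(t^-)+\|w(t)\|.$$
Unrolling as in (15) bounds $\mathbb E\delta(t)$ by $(L+1)\mathbb E\|w(1)\|$.

The noise $w(t)$ has mean zero and is independent of $\xi(t)-x(t)$. In the Euclidean case this gives
$$\mathbb E\delta(t)^2\le\theta^{2\ell(t)}\,\mathbb E\delta(t^-)^2+\mathbb E\|w(t)\|^2,$$
and the same unrolling proves (18).

For the implementation, keep one copy of the plant for each $0\le i<L$. Reset copy $i$ to $c(s)$ at every multiple $s$ of $2^i$. When $\ell(t)=2^i$, that copy holds $\xi(t)$ just before its reset. ∎

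**Remark 16:** For $\theta<1$ one may take $L=O(\log(2/(1-\theta)))$, for any horizon. In comparison, independent output noise calibrated to the total sensitivity has scale $\Delta/(\epsilon(1-\theta))$.

The case $\theta=1$ includes projected gradient descent on smooth convex losses with bounded gradients and a sufficiently small step [10]. It also includes the forward recursion of a hidden Markov model,
$$x_i(t)=\ln\sum_jP_{ji}e^{x_j(t-1)}+\ln p_i(u(t)),$$
in the maximum norm. Here it suffices that $P$ has no zero column and that replacing an observation changes each $\ln p_i$ by at most $\Delta$. No mixing assumption is needed.

For a linear plant, $c(t)-x(t)$ is a sum of terms $A^{t-t_j}w(t_j)$, each of which evolves like the noise in [3]. For the integrator, we recover the tree mechanism.

### C. Systems with Additive Inputs

We now consider
$$x(t)=f_t(x(t-1),v(t))+u(t),\qquad y(t)=x(t),\tag{19}$$
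where $U_t=Y=\mathbb R^n$ carry the same norm and the maps $f_t$ are arbitrary. Every state is reachable at every time $t\ge1$. Applying Lemma 10, with $s=t-1$ in (10), gives
$$\|x-x'\|\le d_t(x,x')\le\omega(1+\epsilon\|x-x'\|).\tag{20}$$
Letting $\|x-x'\|\to\infty$ shows that $\epsilon\omega\ge1$.

**Lemma 17:** If (19) has finite sensitivity $\omega$, then for all $t,L\ge1$ the space $(R_t,d_t)$ has $(2\omega,4L\omega)$-entropy at most $n\ln(10nL\epsilon\omega)$.

**Proof:** Let $N$ be a maximal set whose points are at mutual norm distance at least $1/\epsilon$. By (20), every state is within $d_t$-distance $2\omega$ of $N$.

Put $r=1/(2\epsilon)$ and $\lambda=4L\omega$. The open norm balls of radius $r$ around the points of $N$ are disjoint. Hence (20) and (1) give
$$\sum_{c\in N}e^{-d_t(x,c)/\lambda}\le\frac{e^{r/\lambda}}{r^n\mathrm{vol}(\mathbb B)}\int_{\mathbb R^n}e^{-\|w\|/\lambda}\,dw=e^{r/\lambda}\,n!\,(\lambda/r)^n.$$
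Now use $\lambda/r=8L\epsilon\omega\ge8$, $n!\le n^n$ and $8e^{1/8}<10$. ∎

**Theorem 18:** Let $T<\infty$ and $L=\lfloor\log T\rfloor+1$. Every system (19) with finite sensitivity $\omega$ satisfies
$$\max\Big\{\frac\omega8,\frac n{24\epsilon}\Big\}\le\mathcal E^*\le14\,\omega\,nL^2\ln(10nL\epsilon\omega).\tag{21}$$
If $\omega=\infty$, then $\mathcal E^*=\infty$.

**Proof:** Lemma 8 gives $\mathcal E^*\ge\omega/8$, including when $\omega=\infty$. For the upper bound, put $\alpha=2\omega$ and $H=n\ln(10nL\epsilon\omega)>2$ in (12). This gives $\bar\eta\le2L\cdot7L\omega H$.

The remaining bound is the packing argument of [15]. Let a mechanism have error at most $\eta>0$. The ball of radius $16\eta$ contains at least $4^n$ points at mutual distance at least $4\eta$. Use these points as values of $u(1)$.

For each of them, $z(1)$ lies in the open ball of radius $2\eta$ around the corresponding $x(1)$ with probability at least $1/2$. These balls are disjoint. Under $u(1)=0$, each has probability at least $e^{-16\epsilon\eta}/2$. Thus $16\epsilon\eta\ge n\ln4-\ln2\ge n\ln2$, which gives $\eta\ge n/(24\epsilon)$. ∎

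If the maps $f_t(\cdot,v)$ are nonexpansive, Theorem 15 matches the lower bound $n/(24\epsilon)$ up to a factor $O(L^2)$, in every dimension and norm.

We next determine when the dependence on the horizon can be removed.

**Theorem 19:** Let $T=\infty$ and $\epsilon>0$. A system (19) has $\mathcal E^*<\infty$ if and only if there are $K\ge1$, $\gamma\ge0$ and $0<\theta<1$ such that
$$\|\Phi_{t,s}(x;u,v)-\Phi_{t,s}(x';u,v)\|\le K\theta^{t-s}\|x-x'\|+\gamma\tag{22}$$
for all $1\le s\le t$ and all $x,x',u,v$.

**Proof:** *Sufficiency.* Choose $\tau=2^{L-1}$ with $K\theta^\tau\le1/2$. We first check that $\omega$ is finite.

Let $g(t)$ be the distance between the trajectories from $x(0)$ under $(u,v)$ and $(u',v)$. Write $\rho$ for the distance between the inputs up to the time considered. Over an interval $(s,s+k]$ with $k\le\tau$, first change the starting state and then change the inputs one at a time. Applying (22) to each change gives
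$$g(s+k)\le K\theta^kg(s)+K\rho+(\tau+1)\gamma.$$
Since $g(0)=0$, it follows that $g\le2(K\rho+(\tau+1)\gamma)$ at multiples of $\tau$. At all times, therefore,
$$g\le(2K+1)(K\rho+(\tau+1)\gamma).$$
So $\omega<\infty$.

By (22), the left side of (11) is at most $\frac12\|x-x'\|+\gamma$. By (20), condition (11) holds. Lemma 17 and Theorem 12(b) now give a mechanism with finite error.

*Necessity.* Suppose that a mechanism has error at most $\eta$, where $0<\eta<\infty$. Then $\omega\le8\eta$ by Lemma 8. Consider trajectories $x(t)$ and $x'(t)$ that start at time $s\ge1$ and receive the same inputs and controls. Put $g(t)=\|x(t)-x'(t)\|$. By (20),
$$g(t')\le\omega(1+\epsilon g(t))\qquad\text{for }t'\ge t\ge s.\tag{23}$$
Define
$$\gamma_0=\omega(1+16\epsilon\eta),\qquad\gamma=\omega(1+2\epsilon\gamma_0).$$
Choose an integer $k>4\epsilon\gamma$, and let $\tau=2^k$.

We claim that $g(s)\le2\gamma_0$ implies $g(s+\tau)\le\gamma_0$. By (23), it is enough to find $t\in[s,s+\tau]$ with $g(t)<16\eta$. Suppose that there is none.

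Extend the controls arbitrarily to earlier times and use them in open loop. Let $u$ be an input that reaches $x(s)$ and then follows $x(\cdot)$. For $0\le j<\tau$, form $u^j$ by adding $x'(s+j)-x(s+j)$ to $u(s+j)$. By (23),
$$\rho(u,u^j)=g(s+j)\le\gamma.$$
Under $u^j$, the state at time $s+i$ is $x(s+i)$ if $i<j$, and $x'(s+i)$ if $i\ge j$. These two points are at distance at least $16\eta$. Hence $z(s+i)$ decides whether $j\le i$ with error probability at most $1/8$.

Binary search for $j$ now supplies the tests of Lemma 5, with $Q$ the output law under $u$. The lemma gives $\epsilon\gamma\ge k/4$. This contradicts the choice of $k$ and proves the claim.

For arbitrary starting states, divide the segment between them into at most $1+g(s)/(2\gamma_0)$ pieces of length at most $2\gamma_0$. The claim gives
$$g(s+\tau)\le\tfrac12g(s)+\gamma_0.$$
Iterating, $g(s+i\tau)\le2^{-i}g(s)+2\gamma_0$. Applying (23) at the intermediate times proves (22), with $K=2\epsilon\omega$ and $\theta=2^{-1/\tau}$. ∎

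Thus the contraction assumed in [8] is, for systems (19) and up to an additive constant, necessary for every mechanism. For a linear time-invariant plant, (22) says that $A$ is Schur stable.

### D. Limits of the Bounds

The first two examples below show that dependence on the horizon and linear dependence on the entropy are both needed. The first is a form of the known bound for counting [5]. The third shows that the noise must depend on the data.

**Proposition 20:** Let $T<\infty$.

(i) The scalar integrator $x(t)=x(t-1)+u(t)$ has $\omega=1/\epsilon$ and $\mathcal E^*\ge\lfloor\log T\rfloor/(64\epsilon)$.

(ii) Let $k\ge8$, $\epsilon\le1$ and $T\ge2k/\epsilon$. There is a real-valued statistic satisfying Corollary 14 with $\Delta=2$, $\beta=0$ and $b\le k+\log(k/\epsilon)$, for which $\mathcal E^*\ge k/(128\epsilon)$.

(iii) For $x(t)=|x(t-1)|+u(t)$, consider mechanisms $z(t)=x(t)+w(t)$ in which the joint law of the noise does not depend on $u$. Every such $\epsilon$-differentially private mechanism has error at least $T/(32\epsilon)$. In contrast, (18) gives error $O(\log^{3/2}(2T)/\epsilon)$.

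**Proof:** In each part, consider a private mechanism with error at most $\eta>0$.

(i) The value of $\omega$ is immediate from (7). Let $k=\lfloor\log T\rfloor$. Compare the zero input with an impulse of size $16\eta$ at time $j\in\{1,\dots,2^k\}$. The output $z(i)$ tests whether $j\le i$. Binary search and Lemma 5 give $16\epsilon\eta\ge k/4$.

(ii) We use a capped version of the Boyer–Moore majority vote. Let $m=\lceil k/(4\epsilon)\rceil-1$, so that $m\ge k/(8\epsilon)$ and $\epsilon m<k/4$. The state space is a tree consisting of a root and $2^k$ paths of length $m$, indexed by $\sigma\in\{0,1\}^k$. It has $1+m2^k\le2^kk/\epsilon$ vertices.

The state starts at the root. Input $\sigma$ moves it one edge toward the tip of path $\sigma$, or leaves it there if it is already at that tip. A blank input does nothing. At depth $j$ on path $\sigma$, the output at time $t$ is $j\sigma_i$, where $i\equiv t\pmod k$. At the root the output is zero.

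The transitions are nonexpansive in the tree metric, and the outputs are $1$-Lipschitz. Replacing one input therefore changes any output by at most $2$.

Feed $\sigma$ for $m$ steps and then $k$ blanks. This input is at distance $m$ from the all-blank input, and its last $k$ outputs are the numbers $m\sigma_i$. If $16\eta\le m$, Lemma 5 gives $\epsilon m\ge k/4$, a contradiction. Hence $\eta>m/16\ge k/(128\epsilon)$.

(iii) Let $r=8\eta$ and $\sigma\in\{-1,1\}^T$. Choose an input for which $x(t)=r\sigma_t\sigma_{t+1}$ for $1\le t<T$. Since
$$|r\sigma_t\sigma_{t+1}+r\sigma_t|-|r\sigma_t\sigma_{t+1}|=r\sigma_{t+1},$$
adding $r\sigma_1$ to $u(1)$ changes the whole trajectory by $r\sigma$.

Privacy implies that the law of $w+r\sigma$ is at most $e^{\epsilon r}$ times the law of $w$. This holds for every $\sigma$, with the same law of $w$. The sign of $w(t)+r\sigma_t$ differs from $\sigma_t$ with probability at most $1/8$. Lemma 5 gives $8\epsilon\eta\ge T/4$. ∎

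## VI. CONCLUSION

We showed that publishing every output of a feedback system costs at most a factor $O((1+H)\log^2T)$ more than the sensitivity of one output, where $H$ is the entropy of the state in the observability distance. The bound applies to arbitrary dynamics and converts deterministic streaming algorithms into accuracy guarantees for continual release. For nonexpansive systems on $\mathbb R^n$, it is realized by restarting the plant with Laplace noise. For systems with unrestricted additive inputs, we also characterized when bounded error is possible on an infinite horizon.

Several questions remain. Our lower bounds do not determine the exact power of $\log T$. The factor $H$ is necessary in the worst case, but not for every system. The general mechanism needs the observability distance, which may be hard to compute. Finally, we do not know whether Corollary 14 extends to randomized streaming algorithms, or whether approximate differential privacy permits $\sqrt H$ in place of $H$ for real-valued outputs.

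## REFERENCES

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *Proc. PETS*, 2013.

[3] Y. Wang, Z. Huang, S. Mitra, and G. E. Dullerud, "Entropy-minimizing mechanism for differential privacy of discrete-time linear feedback systems," in *Proc. IEEE CDC*, 2014.

[4] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Automatic Control*, vol. 59, no. 2, 2014.

[5] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[6] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Information and System Security*, vol. 14, no. 3, 2011.

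[7] J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, and N. Taft, "Private decayed predicate sums on streams," in *Proc. ICDT*, 2013.

[8] J. Le Ny, "Differentially private nonlinear observer design using contraction analysis," *Int. J. Robust and Nonlinear Control*, vol. 30, no. 11, 2020.

[9] V. Krishnan and S. Martínez, "A probabilistic framework for moving-horizon estimation: Stability and privacy guarantees," arXiv:1812.09672.

[10] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," in *Proc. FOCS*, 2018.

[11] H. Fichtenberger, M. Henzinger, and L. Ost, "Differentially private algorithms for graphs under continual observation," in *Proc. ESA*, 2021.

[12] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, "The price of differential privacy under continual observation," in *Proc. ICML*, 2023.

[13] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Automatic Control*, vol. 52, no. 5, 2007.

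[14] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[15] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[16] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[17] V. Feldman and D. Xiao, "Sample complexity bounds on differentially private learning via communication complexity," *SIAM J. Computing*, vol. 44, no. 6, 2015.
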